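# Laplacian Embeddings of Robinson Matrices Are Filaments

Claude

*Autonomous unpublished manuscript*

## Abstract

When similarity data has a latent linear or circular ordering, its multidimensional Laplacian embedding is observed to follow a curve. Existing proofs require special kernels or regularity assumptions. We give a theorem for all linear and circular Robinson matrices. If the $d$-th nontrivial eigenvalue is followed by a fixed relative gap, the polygon that visits the $n$ embedded points in their latent order is only $O(d\sqrt{\log(2+n/d)})$ times longer than the diagonal of its bounding box. Without a gap, $d$ is replaced by the number of eigenvalues up to slightly above the cutoff. Nothing is assumed about the degrees, the bandwidth or the size of the entries. The bound is sharp, including the square root of the logarithm, and it fails for the random-walk normalization. It is stable under sparse corruption and under noise in operator norm, with a tolerance that grows with the dimension of the embedding.

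## 1 Introduction

Seriation asks for an arrangement of $n$ items, along a line or around a circle, in which similar items are close. The input is a *similarity matrix* $A$, that is, a symmetric matrix with non-negative entries. Linear orderings arise in archaeological dating, and circular ones in the assembly of bacterial genomes and in tomography with unknown angles. The usual model for both is the following.

**Definition 1.1.** A similarity matrix is an *R-matrix* (Robinson matrix) if, in each column, the entries are non-increasing as one moves away from the diagonal.

**Definition 1.2.** A similarity matrix $R$ is a *circular R-matrix* if for each $z$ there is $t_z\in\{0,\dots,n-1\}$ such that $j\mapsto R_{z+j,z}$ is non-increasing for $1\le j\le t_z$ and non-decreasing for $t_z<j\le n-1$. Indices are taken modulo $n$.

This is the rotation-invariant definition of Armstrong et al. (2021). It includes all R-matrices.

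Let $L_A=\operatorname{diag}(A\mathbf 1)-A$ be the Laplacian, with eigenvalues $0=\lambda_0\le\dots\le\lambda_{n-1}$ and eigenvectors $\mathbf 1,f_1,\dots,f_{n-1}$. The $d$-dimensional Laplacian embedding ($d$-LE) sends item $i$ to the $i$-th row $y_i$ of $\Phi=(f_1,\dots,f_d)$. Recanati, Kerdreux and d'Aspremont (2018) proposed that a latent ordering makes these points lie along a filament. They built a seriation method on this principle and found it much more robust than sorting $f_1$. Their theorem covers circulant matrices, whose eigenvectors are known explicitly. Whether the Robinson property itself produces a filament was left open.

Any finite set lies on some curve, so the question is one of length. For a matrix $\Phi$ with rows $y_1,\dots,y_n$, and with $y_{n+1}=y_1$, put

$$\operatorname{Len}(\Phi)=\sum_{i=1}^n\|y_{i+1}-y_i\|_2,\qquad \operatorname{Box}(\Phi)=\Big(\sum_{f\text{ column of }\Phi}\operatorname{osc}(f)^2\Big)^{1/2},$$

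where $\operatorname{osc}(f)=\max f-\min f$. Thus $\operatorname{Box}(\Phi)$ is the diagonal of the bounding box. We write $\operatorname{diam}(\Phi)$ for the diameter of the set of rows. For a single column $f$, the length is the total variation $\operatorname{TV}(f)$. The ratio $\operatorname{Len}/\operatorname{Box}$ is of order $n$ for a random cloud, and of order $d$ for the first $d$ trigonometric functions. We show that Robinson matrices behave like the second case, up to a factor $\sqrt{\log n}$ that cannot be removed.

Section 2 reviews what is known about the eigenvectors of Robinson matrices. Section 3 states the main theorem, its sharpness and its behavior under noise. Section 4 compares the latent ordering with the shortest tour of the embedding. Proofs are in the Appendix.

## 2 Related Work

### 2.1 Spectral ordering

The basic general result concerns one eigenvector.

**Theorem 2.1** (Atkins et al., 1998). *If $A$ is an R-matrix, then $L_A$ has a non-constant monotone eigenvector for $\lambda_1$.*

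The proof applies Perron–Frobenius theory to the increments of $f_1$, and does not constrain the next eigenvectors. Natik and Smith (2021) proved that sorting $f_1$ is consistent for a class of Lipschitz graphons. They also showed that eigenfunctions are continuously differentiable there when the eigenvalue lies outside the range of the degrees. For a band matrix of width $w$, that computation bounds $\operatorname{TV}(f)/\operatorname{osc}(f)$ only by a quantity of order $n/w$.

### 2.2 Multidimensional embeddings

The arch formed by the first two coordinates is known as the horseshoe. Diaconis et al. (2008) derived it for an exponential kernel, and Karkada et al. (2026) computed the curve in higher dimension for some translation-invariant kernels. Recanati et al. (2018) proved that the 2-LE of a circulant circular R-matrix can be taken to be a regular polygon traversed in the latent order.

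For points sampled from a smooth closed curve, the same picture follows asymptotically from convergence to the Laplace–Beltrami operator (Coifman et al., 2008; Wu et al., 2026). All of these arguments identify the eigenvectors or their limits.

### 2.3 Link with oscillation theory

Sturm's theorem says that the $k$-th nontrivial eigenvector of a weighted path changes sign $k$ times. It extends to oscillatory matrices (Gantmacher and Krein, 2002), and Schriever (1983) used this theory in correspondence analysis. The total positivity it requires does not hold for general Robinson matrices. Exact sign counts can also fail for nonlocal operators (Andrews and Chen, 2025).

The nodal domain theorem for graphs (Davies et al., 2001) counts connected components, so it says nothing about oscillation along the ordering when $A$ is dense. Our result weights each oscillation by its amplitude. In this respect it resembles the coarse nodal counts of Buhovsky et al. (2022) for elliptic operators on manifolds.

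## 3 Spectral properties of all (circular) Robinson matrices

Items are indexed in their latent order. This loses nothing, since permuting $A$ only permutes the rows of $\Phi$. The letters $C,c$ denote positive absolute constants.

### 3.1 Length of the embedding

We state the main result for a corrupted observation $A$ of a circular R-matrix $R$. The noiseless case is $A=R$.

**Theorem 3.1.** *Let $A$ be a similarity matrix, $R$ a circular R-matrix, and $s=\sum_{i\ne j}|A_{ij}-R_{ij}|$. For $\lambda>0$ and $0<\gamma\le1$, put*

$$N=\#\{k\ge0:\lambda_k\le(1+\gamma)\lambda\}+\frac s\lambda .$$

*Let the columns of $\Phi$ be any eigenvectors of $L_A$ with eigenvalues at most $\lambda$, scaled arbitrarily. Then*

$$\operatorname{Len}(\Phi)\le C\gamma^{-8}\,N\sqrt{\log(2+n/N)}\;\operatorname{Box}(\Phi),\tag{1}$$

$$\operatorname{Len}(\Phi)\le C\gamma^{-10}\,N\log(2+n/N)\;\operatorname{diam}(\Phi).\tag{2}$$

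The proof is in Appendix A. We have not optimized $C$ or the powers of $\gamma$.

If $A=R$ and $\lambda_{d+1}>(1+\gamma)\lambda_d>0$, the theorem applies to the $d$-LE with $N=d+1$. Since the scaling is arbitrary, it covers commute-time and heat-kernel weightings of the columns. For any $k$, the items can be cut into $k$ arcs whose images have diameter at most $\operatorname{Len}(\Phi)/k$. The covering numbers of the embedding are therefore those of a curve, at every scale.

With one column, (1) is a Sturm-type theorem. For fixed $\gamma$, an eigenvector has at most $O(\varepsilon^{-1}N\sqrt{\log n})$ disjoint oscillations of relative amplitude $\varepsilon$.

### 3.2 Sharpness

The logarithm, the margin $\gamma$ and the choice of Laplacian are all necessary, even for $s=0$. The examples are in Appendix B.

**Proposition 3.2.**

1. *For every integer $\Gamma\ge2$ there are connected R-matrices of arbitrarily large size $n$ with $\lambda_1<\lambda_2$, $\lambda_3>\Gamma\lambda_2$ and*
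$$\operatorname{TV}(f_2)\ge c\sqrt{\Gamma^{-1}\log n}\;\operatorname{osc}(f_2).$$
2. *For every $q\ge1$ there are R-matrices of arbitrarily large size, with $N=3q$ for $\lambda=1$ and every $\gamma\le 1$, that have a non-constant eigenvector $f$ of eigenvalue $1$ with*
$$\operatorname{TV}(f)\ge cN\sqrt{\log(2+n/N)}\;\operatorname{osc}(f).$$
3. *For every even $n\ge6$ there is a circulant circular R-matrix with $\lambda_2<\lambda_3<\lambda_4$ and $f_3(i)=(-1)^i$. Hence $N$ cannot be replaced by the number of eigenvalues up to $\lambda$.*
4. *For every even $n\ge6$ there is a circular R-matrix whose random-walk Laplacian $I-\operatorname{diag}(A\mathbf 1)^{-1}A$ has $\lambda_1=\lambda_2<1/3$ and $\lambda_3\ge1/2$, and whose two-dimensional embedding has $\operatorname{Len}\ge cn\operatorname{Box}$.*

### 3.3 Perturbation analysis

The term $s/\lambda$ allows spurious similarities at arbitrary positions, such as those created by repeats in a genome. If $O(d)$ eigenvalues lie below $(1+\gamma)\lambda_d$, a corruption of total weight $d\lambda_d$ changes the bound only by a constant factor.

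For a circulant $0/1$ band of width $w$ and $d\le cn/w$, the quantity $d\lambda_d$ is of order $w^3d^3/n^2$. It grows as the cube of the dimension, up to order $n$.

Dense noise is better measured in operator norm. The argument of Davis and Kahan (1970) gives the following.

**Proposition 3.3.** *Let the columns of $\Phi$ be an orthonormal basis of eigenvectors of $L_A$ for all eigenvalues at most $\lambda$. Let $\tilde A$ be symmetric with $\|L_{\tilde A}-L_A\|_2\le\varepsilon$, and let $\tilde\Phi$ consist of orthonormal eigenvectors of $L_{\tilde A}$ with eigenvalues at most $\lambda/2$. There is a matrix $\Psi$ with*

$$\operatorname{Len}(\Psi)\le\operatorname{Len}(\Phi),\qquad\|\tilde\Phi-\Psi\|_F\le\frac{2\varepsilon}\lambda\|\tilde\Phi\|_F .$$

The noisy embedding thus stays near a filament that satisfies the length bound of Theorem 3.1 and is traversed in the latent order. The noise is compared with the cutoff $\lambda$, whereas the perturbation bound for $f_1$ alone compares it with $\lambda_2-\lambda_1$. This is consistent with the gain in robustness that Recanati et al. (2018) observed when they increased $d$.

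## 4 Tours on the Filament

Recanati et al. (2018) point out that ordering the embedded points is a traveling salesman problem. When the eigenvectors are delocalized and $N=O(d)$, the latent ordering is a nearly optimal tour.

**Proposition 4.1.** *In Theorem 3.1, suppose that the $d$ columns of $\Phi$ are orthonormal, orthogonal to $\mathbf 1$, and have entries bounded by $\beta/\sqrt n$ in absolute value. If $\mathrm{TSP}$ is the length of a shortest closed tour through the rows, then*

$$\operatorname{Len}(\Phi)\le C\gamma^{-8}\,\beta\,\frac Nd\,\sqrt{\log(2+n/N)}\;\mathrm{TSP}.$$

Propositions 3.3 and 4.1 are proved in Appendix C.

## 5 Conclusion

The Robinson property and a count of eigenvalues suffice to control the length of the Laplacian embedding, in any dimension and for both kinds of ordering. For a fixed margin, the worst-case ratio of length to size has order exactly $N\sqrt{\log(2+n/N)}$.

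The result is structural. It does not exclude that the filament passes close to itself, and so it does not by itself guarantee that a nearest-neighbor method recovers the ordering.

## A Proof of Theorem 3.1

We use the spectrum to cut the circle into about $N\log(2+n/N)$ cells. We then show that the variation of an eigenvector is controlled by about that many increments. An alternating-sum argument bounds the sum of their squares with no logarithm, and the Cauchy–Schwarz inequality gives (1).

**Notation.** Dividing $A$ and $R$ by $\lambda$, we assume $\lambda=1$. Put

$$\delta=\gamma/20,\qquad\mu=1+9\delta,\qquad Y=2+n/N,\qquad E=A-R.$$

The matrix $L_E=\sum_{i<j}E_{ij}(e_i-e_j)(e_i-e_j)^T$ has trace norm at most $s$, and

$$\|L_Eg\|_1\le\sum_{i\ne j}|E_{ij}|\,|g(i)-g(j)|.\tag{3}$$

We view vectors as $n$-periodic functions on $\mathbb Z$. Intervals are intervals of integers, an *edge* is a pair $\{x,x+1\}$, and $\operatorname{TV}_J$ is the variation over an interval $J$. Constants in $O(\cdot)$ are absolute.

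### A.1 The Laplacian as a sum of monotone maps

For $x,z\in\mathbb Z$, let $a(x,z)=R_{xz}$ if $0<x-z\le t_z$ or $0<z-x\le n-1-t_z$, and let $a(x,z)=0$ otherwise. Then $a(x+n,z+n)=a(x,z)$, and Definition 1.2 gives:

**(M)** For fixed $z$, the function $a(\cdot,z)$ is non-increasing as one moves away from $z$ on either side.

For any function $u$ on $\mathbb Z$, put

$$Lu(x)=\sum_za(x,z)\big(u(x)-u(z)\big).$$

On periodic functions, $L=L_R$.

A *collapse* is a pair $\omega=(z,b)$ with $0<|b-z|<n$. Its *target* is $z$. It *covers* the points from $z$ to $b$, with $b$ included and $z$ excluded. Its weight is $w_\omega=a(b,z)-a(b',z)\ge0$, where $b'$ is the next point beyond $b$. By telescoping, $a(x,z)$ is the total weight of the collapses with target $z$ that cover $x$.

Let $\varphi_\omega$ send the covered points to $z$ and fix all others. This map is non-decreasing, and $Lu=\sum_\omega w_\omega(u-u\circ\varphi_\omega)$.

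### A.2 Cutting the circle into cells

In the next two lemmas, functions on an interval are extended by zero to $\mathbb Z$.

**Lemma A.1.** *One can remove $P\le4N/\gamma$ points from $[1,n]$ so that each remaining interval $I$ carries a function $h:I\to[1,2|I|/\delta]$ with $Lh\ge\mu h$ on $I$.*

**Proof.** Scan $[1,n]$ from the left. As soon as the principal submatrix of $L_R$ on the current interval has an eigenvalue at most $1+10\delta=1+\gamma/2$, remove the last point and start a new interval after it.

This produces $P$ unit vectors with disjoint supports and Rayleigh quotients for $L_R$ at most $1+\gamma/2$. Let $N_0$ be the number of eigenvalues of $L_A$ up to $1+\gamma$. Ky Fan's minimum principle and the trace-norm bound give

$$(P-N_0)(1+\gamma)\le P(1+\gamma/2)+s.$$

Hence $P\le4N/\gamma$.

Let $H$ be the principal submatrix of $L_R$ on a remaining interval $I$. The matrix $H-\mu$ has eigenvalues above $\delta$ and non-positive off-diagonal entries, so its inverse has non-negative entries. Put $h=\mathbf 1+\mu(H-\mu)^{-1}\mathbf 1$. Then

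$$1\le h\le1+\mu\sqrt{|I|}/\delta\le2|I|/\delta,\qquad (H-\mu)h=H\mathbf 1\ge0.$$

Finally, $Lh\ge Hh$ on $I$ because $a(x,z)\le R_{xz}$. ∎

The function $h$ need not be monotone. The next lemma replaces it with a few monotone functions.

**Lemma A.2.** *Each such $I$ can be cut into at most $16/\delta$ intervals $S$, each of which is a single point or carries a monotone function $h_S:S\to[1,2|I|/\delta]$ with $Lh_S\ge(1+8\delta)h_S$ on $S$.*

**Proof.** For a non-empty interval $U\subset I$, let $\nu(U)$ be the weight of the collapses that cover all of $U$. Define its rank by

$$\rho(U)=\lfloor(\mu-\nu(U))_+/\delta\rfloor\le2/\delta,$$

and put $\rho(\emptyset)=0$. Passing to a subinterval does not increase the rank. If $\rho(U)=0$, then $\nu(U)>1+8\delta$, and the constant function $1$ works on $U$.

*Splitting.* Split $U$ at a point $y$ where $h$ is smallest on $U$. Call the intervals $U_-,U_+$ on the two sides of $y$ its children. Since

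$$\mu h(y)\le Lh(y)\le h(y)\sum_{z\notin U}a(y,z),$$

the collapses that cover $y$ from a target outside $U$ weigh at least $\mu$. If both children are non-empty, each of these collapses covers a child, and those that cover $U$ cover both. In that case $\nu(U_-)+\nu(U_+)\ge\mu+\nu(U)$. Therefore

$$\rho(U_-)+\rho(U_+)\le\rho(U)\tag{4}$$

when both ranks on the left are positive. If one of them is zero, (4) follows from monotonicity of the rank.

*Counting.* We show by induction that an interval $U$ of rank $\rho\ge1$ needs at most $8\rho-3$ parts. Form a chain $U=U^0\supset\dots\supset U^r$ by passing to a child of rank $\rho$ as long as there is one. Cut $U$ into the portions left and right of $U^r$, the splitting point of $U^r$, and the two children of $U^r$.

These children have rank below $\rho$. By induction and (4), the number of parts is at most $5$, $8\rho-7$ or $8\rho-3$, according as none, one or both have positive rank. It remains to construct $h_S$ on the portion $S$ right of $U^r$. The left portion is symmetric.

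*Construction.* For $x\in S\cap(U^i\setminus U^{i+1})$, put $h_S(x)=\min_{U^i}h$. This function is non-increasing on $S$, and $h_S\le h$ on $\mathbb Z$.

Fix such an $x$. Let $y$ be the splitting point of $U^i$, and let $v=h(y)$. Then $y\le x$, $y\in S$, and $h_S=v$ on $[y,x]$. We claim that

$$a(x,z)\big(v-h_S(z)\big)\ge a(y,z)\big(v-h(z)\big)\tag{5}$$

unless $z$ lies left of $U^i$.

- For $z>x$, use $a(x,z)\ge a(y,z)$ and $h_S(z)\le\min(v,h(z))$.
- For $y\le z\le x$, the left side is zero and the right side is non-positive.
- For $z<y$ in $U^i$, use $h_S(z)\le h(z)$, then $v\le h(z)$ and $a(x,z)\le a(y,z)$.

For $z$ left of $U^i$ we have $h_S(z)=0$, so (5) fails by at most $v\,(a(y,z)-a(x,z))$. The sum of these differences of $a$ is the weight of the collapses from the left of $U^i$ that cover $y$ but not $x$. They cover $U^r$ but not $U^0$. Their weight is thus at most $\nu(U^r)-\nu(U^0)$, which is below $\delta$ because the two ranks are equal and positive.

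Summing over $z$ gives $Lh_S(x)\ge Lh(y)-\delta v\ge(1+8\delta)v$. ∎

The intervals of Lemma A.2 and the $P$ removed points are called *pieces*. Let $M$ be their number.

Consider a piece $S$ with at least two points and with $h_S$ non-increasing. The other case is always treated by reflection. The function

$$\kappa(x)=\sum_{z<\min S}a(x,z)$$

is non-increasing on $S$. Cut $S$ into the maximal intervals on which both $\lfloor\log h_S/\log(1+\delta)\rfloor$ and $\lfloor\min(\kappa,\mu)/\delta\rfloor$ are constant. These intervals and the one-point pieces are called *cells*. Let $m$ be their number.

On a cell of $S$, the function $h_S$ varies by a factor at most $1+\delta$. Moreover, either $\kappa$ varies by at most $\delta$ on the cell, or $\kappa\ge1+8\delta$ throughout it.

A piece inside $I$ has $O(\delta^{-1}\log(2|I|/\delta))$ cells. There are at most $P+1$ intervals $I$, and $\log|I|\le\log Y+|I|/Y$ with $\sum_I|I|/Y\le N$. Hence

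$$M=O(\delta^{-2}N),\qquad m=O(\delta^{-4}N\log Y).\tag{6}$$

For an interval $J$, let $\pi_J$ send each integer to the nearest point of $J$. For a function $u$ on $J$, define $L_Ju=L(u\circ\pi_J)$ on $J$.

**Lemma A.3.** *If $J=[p,q]$ lies in a cell and $p<q$, then for every $u$,*

$$\operatorname{TV}_J(u)\le T\operatorname{TV}_J(L_Ju),\qquad T=\frac{1+\delta}{1+6\delta}.$$

**Proof.** We use a monotone coupling, as in Propp and Wilson (1996). Apply each map $\pi_J\circ\varphi_\omega$ to $J$ at the times of an independent Poisson process of rate $w_\omega$. Only finitely many of these maps move a point of $J$.

Let $X_t:J\to J$ be their composition up to time $t$. It is non-decreasing, and $e^{-tL_J}u=\mathbb E[u\circ X_t]$. If $X_t$ is constant from a random time $\tau$ on, then

$$\operatorname{TV}_J(e^{-tL_J}u)\le\mathbb P(\tau>t)\operatorname{TV}_J(u).$$

In view of the identity $u=e^{-tL_J}u+\int_0^te^{-t'L_J}L_Ju\,dt'$, it suffices to find such a $\tau$ with $\mathbb E\tau\le T$.

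Let $S$ be the piece containing $J$. Let $\tau$ be the first time that either $X_t(p)=q$, or a collapse occurs that covers $q$ from a target left of $S$. Both events make $X_t$ constant. If $\kappa(q)\ge1+8\delta$, then $\mathbb E\tau\le1/\kappa(q)\le T$.

Otherwise $\kappa$ varies by at most $\delta$ on $J$. Consider the process equal to $h_S(X_t(p))$ before $\tau$ and to $0$ afterwards. Suppose that $t<\tau$ and $X_t(p)=x<q$.

A collapse with target $z$ that covers $x$ brings the process to a value at most $h_S(z)$, with one exception. If $z$ is left of $S$ and $q$ is not covered, the new value is $h_S(p)\le2h_S(x)$. These exceptions have total rate $\kappa(x)-\kappa(q)\le\delta$. The process therefore decreases in expectation at rate at least

$$Lh_S(x)-2\delta h_S(x)\ge(1+6\delta)h_S(x)\ge h_S(p)/T.$$

It starts at $h_S(p)$ and stays non-negative, so Dynkin's formula gives $\mathbb E\tau\le T$. ∎

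### A.3 Bounding the variation by few increments

For periodic $g$, let $W(g)$ be the largest value of $\sum_i|g(x_i)-g(x_i')|$ over families of at most $m$ arcs $[x_i,x_i']$ of the circle that share no edge. It is a seminorm, and $W\le\operatorname{TV}$. The next inequality is of the type introduced by Lasota and Yorke (1973).

**Proposition A.4.** *Every periodic $g$ satisfies*

$$\operatorname{TV}(g)\le(1-2\delta)\operatorname{TV}(Lg)+W(Lg)+\frac{13}\delta W(g).$$

**Proof.** Assume $g$ is not constant. Let $v(x,y)$ be the variation of $g$ between $x$ and $y$ in $\mathbb Z$, and let

$$\operatorname{ex}(x,y)=v(x,y)-|g(x)-g(y)|.$$

This excess is non-negative and superadditive over adjacent intervals. Write $\operatorname{ex}(\omega)=\operatorname{ex}(z,b)$ for $\omega=(z,b)$. Below, sums over $\omega$ run over the collapses with target in $[1,n]$.

*Step 1: the total excess is small.* Let $\bar\varphi_\omega$ be the periodic version of $\varphi_\omega$. Composing with it deletes the covered points from the cyclic sequence of values. Hence $\operatorname{TV}(g\circ\bar\varphi_\omega)\le\operatorname{TV}(g)-\operatorname{ex}(\omega)$. Taking variations in

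$$\Big(\sum_\omega w_\omega\Big)g=Lg+\sum_\omega w_\omega\,g\circ\bar\varphi_\omega$$

gives

$$\sum_\omega w_\omega\operatorname{ex}(\omega)\le\operatorname{TV}(Lg).\tag{7}$$

*Step 2: approximate extrema.* Let $\eta=\delta/2$. Call $p$ a *summit* if $g(z)-g(p)\le\eta\,v(p,z)$ for all $z\in\mathbb Z$, and a *pit* if it is a summit of $-g$. These are the approximate extrema of Ekeland (1974). For each $x$, the function $z\mapsto g(z)-\eta v(x,z)$ has a maximizer $x^*$, and $x^*$ is a summit by the triangle inequality.

Let $p<p'$ be consecutive summits. We call $[p,p']$ a summit gap, and write $o$ for the oscillation of $g$ on it. Take $x\in[p,p']$. If $x^*\le p$, then

$$g(x)\le g(x^*)-\eta v(x^*,p)-\eta v(p,x)\le g(p)-\eta v(p,x),$$

so $v(p,x)\le o/\eta$. Otherwise $x^*\ge p'$, and likewise $v(x,p')\le o/\eta$. Consider the last $x$ with $v(p,x)\le o/\eta$ and the edge that follows it. We obtain $v(p,p')\le2o/\eta+o\le3o/\eta$.

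Thus any $m$ summit gaps of the circle carry variation at most $3W(g)/\eta$. The same holds for pit gaps.

In each cell, take the first summit $p_i$ and the last pit $q_i$. If both exist and $p_i<q_i$, *mark* them and their periodic translates, and put $J_i=[p_i,q_i]$. In all cases, the edges of the cell that are in no $J_i$ lie in one summit gap and one pit gap. There are also $m$ edges between cells. Hence

$$\operatorname{TV}(g)\le\sum_i\operatorname{TV}_{J_i}(g)+(1+6/\eta)W(g).\tag{8}$$

*Step 3: localization.* For $x\in J=[p,q]$,

$$Lg(x)-L_Jg(x)=\sum_{z<p}a(x,z)\big(g(p)-g(z)\big)+\sum_{z>q}a(x,z)\big(g(q)-g(z)\big).$$

By (M), for $z<p$ the variation of $a(\cdot,z)$ on $J$ is the weight of the collapses with target $z$ that cover $p$ but not $q$. When $J=J_i$, the point $p$ is the marked point farthest from $z$ that such a collapse covers. The case $z>q$ is symmetric.

For a collapse $\omega$ with target $z$, let $x_1,\dots,x_r$ be the marked points it covers, listed from $z$ outwards. Put $F(\omega)=|g(x_r)-g(z)|$, or $0$ if $r=0$. Lemma A.3 and periodicity give

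$$\sum_i\operatorname{TV}_{J_i}(g)\le T\Big(\operatorname{TV}(Lg)+\sum_\omega w_\omega F(\omega)\Big).\tag{9}$$

*Step 4: the boundary terms.* Give the points $p_i$ the sign $\sigma=1$ and the points $q_i$ the sign $\sigma=-1$. These signs alternate along $\mathbb Z$. Let $\eta'=\eta/(1-\eta)$.

For a marked $x$ and any $y$, the number $t=\sigma(x)(g(x)-g(y))$ is at least $-\eta v(x,y)$. If it is negative, then $|t|\le\eta'\operatorname{ex}(x,y)$. In all cases,

$$t\ge-\eta'\operatorname{ex}(x,y),\qquad t\ge|t|-2\eta'\operatorname{ex}(x,y).\tag{10}$$

Let $B(\omega)=\sum_{j=1}^r\sigma(x_j)(g(x_j)-g(z))$. By (10), its last term is at least $F(\omega)-2\eta'\operatorname{ex}(\omega)$.

Group the other terms in consecutive pairs, starting from $j=r-1$. Each pair equals $\sigma(x_j)(g(x_j)-g(x_{j-1}))$, and only the term $j=1$ may be left over. The corresponding intervals share no edge, so by (10) these terms total at least $-\eta'\operatorname{ex}(\omega)$. Therefore

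$$F(\omega)\le B(\omega)+3\eta'\operatorname{ex}(\omega).$$

By periodicity,

$$\sum_\omega w_\omega B(\omega)=\sum_i\big(Lg(p_i)-Lg(q_i)\big)\le W(Lg).$$

With (7) and $3\eta'\le2\delta$, this yields $\sum_\omega w_\omega F(\omega)\le W(Lg)+2\delta\operatorname{TV}(Lg)$.

Insert this into (9) and (8). Since $\delta\le1/20$, we have $T(1+2\delta)\le1-2\delta$ and $1+6/\eta\le13/\delta$. ∎

### A.4 A quadratic bound for eigenvectors

Let $Q$ be a subset of the circle that contains the endpoints of all cells. A *step* is a pair $(x,y)$ of cyclically consecutive points of $Q$. It either lies in one cell or is an edge between two cells.

**Proposition A.5.** *If $L_Af=\theta f$ with $0\le\theta\le1$, then for every such $Q$,*

$$\sum_{\text{steps }(x,y)}\big(f(x)-f(y)\big)^2\le\frac{2(M+s)}\delta\operatorname{osc}(f)^2.$$

**Proof.** Write $o=\operatorname{osc}(f)$ and assume $o>0$. Fix a level $t\in(\min f,\max f)$ that is not a value of $f$.

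Cut $\mathbb Z$ into the maximal intervals $I_j$ on which $f-t$ has constant sign $\sigma_j$. The signs alternate, and each period contains an even number of these intervals. Let $g_j=|f-t|\,\mathbf 1_{I_j}$. Let $\alpha_j$ be the maximum of $Lg_j-g_j$ over $I_j$, attained at $x_j$.

For $z\in I_k$, property (M) shows that

$$\sum_{j\ne k}\sigma_j\sigma_k\,a(x_j,z)\le0.\tag{11}$$

Indeed, on each side of $z$ the terms alternate in sign, are non-increasing in size, and begin with a minus sign. We also have

$$\sigma_jLf(x_j)=Lg_j(x_j)-\sum_{k\ne j}\sum_{z\in I_k}\sigma_j\sigma_k\,a(x_j,z)\,|f(z)-t|.$$

Sum over $j$ in one period and exchange the sums by periodicity. By (11),

$$\sum_jLg_j(x_j)\le\sum_j\sigma_jLf(x_j).$$

Now $Lf=\theta f-L_Ef$ and $\sum_j\sigma_j=0$. By (3), the right side is at most $\sum_jg_j(x_j)+so$. Hence $\sum_j\alpha_j\le so$.

Call $I_j$ *good* if it lies in a piece with at least two points. Every other $I_j$ contains the right endpoint of a piece, so there are at most $M$ of them per period. At a maximum of $g_j$ we have $Lg_j\ge0$, so $\alpha_j\ge-o$ for all $j$. Thus

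$$\sum_{j\text{ good}}\alpha_j\le(M+s)\,o.\tag{12}$$

Let $I_j\subset S$ be good, and let $x^*$ maximize $g_j/h_S$ on $I_j$. A multiple of $h_S$ lies above $g_j$ on $\mathbb Z$ and touches it at $x^*$. Lemma A.2 then gives $Lg_j(x^*)\ge(1+8\delta)g_j(x^*)$, so

$$\alpha_j\ge8\delta\,g_j(x^*)>0.$$

Consider a step $(x,y)$ inside a piece $S$, with $t$ between $f(x)$ and $f(y)$. Suppose that $h_S$ is non-increasing and $x<y$. In the reflected case, let $x$ be the right point instead.

The interval $I_j$ containing $x$ has its right end in $[x,y-1]$, hence in the cell of $x$. If $I_j$ is good, it follows that $h_S(x^*)\ge h_S(x)/2$, and so

$$|f(x)-t|=g_j(x)\le2g_j(x^*)\le\frac{\alpha_j}{4\delta}.$$

If it is not good, we use $|f(x)-t|\le o$. Each $I_j$ serves at most two steps, one at each end. By (12), the sum of $|f(x)-t|$ over these steps is at most $2Mo+(M+s)o/(2\delta)$.

Integrate over $t$. Each step inside a piece contributes $(f(x)-f(y))^2/2$. The at most $M$ steps between pieces have squared increments at most $o^2$. The sum in the statement is therefore at most

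$$\big(5M+(M+s)/\delta\big)o^2\le2(M+s)o^2/\delta.\qquad∎$$

### A.5 Bounding the length

Write $\ell=\operatorname{Len}(\Phi)$ and assume $\ell>0$. Put $K=\lceil196\pi m/\delta^4\rceil$.

Place $K$ points on the polygon, equally spaced in arc length, and choose for each an edge containing it. Let $Q$ consist of the endpoints of these edges and of all cells. By (6),

$$|Q|=O(\delta^{-8}N\log Y).$$

Every step with more than one edge spans a part of the polygon of length at most $\ell/K$. Let $\ell_Q$ be the length of the polygon through the rows indexed by $Q$.

Let $\xi$ have independent centered Gaussian entries of variance $\pi/2$, so that $\mathbb E|\langle\xi,u\rangle|=\|u\|_2$ for every vector $u$. Put $g=\Phi\xi$ and $g'=L_Ag=\Phi\Lambda\xi$, where $\Lambda$ is diagonal with entries in $[0,1]$. Then $\mathbb E\operatorname{TV}(g)=\ell$ and $\mathbb E\operatorname{TV}(g')\le\ell$.

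The arcs in the definition of $W(g)$ have at most $2m$ endpoints. So $W(g)$ is at most the variation of $g$ along $Q$, plus the full variation of $g$ over at most $2m$ steps with more than one edge.

If such a step spans length $\ell_i$, Minkowski's inequality bounds the second moment of its variation by $\pi\ell_i^2/2$. Also $\sum_i\ell_i^2\le\ell^2/K$. The Cauchy–Schwarz inequality gives

$$\mathbb EW(g)\le\ell_Q+\ell\sqrt{\pi m/K}\le\ell_Q+\delta^2\ell/14.$$

The same bound holds for $g'$, because $\Lambda$ is a contraction.

We have $Lg=g'-L_Eg$. By (3),

$$\mathbb EW(L_Eg)\le\mathbb E\operatorname{TV}(L_Eg)\le2s\operatorname{diam}(\Phi).$$

Taking expectations in Proposition A.4 now yields

$$\ell\le(1-2\delta)\ell+4s\operatorname{diam}(\Phi)+\frac{14}\delta\Big(\ell_Q+\frac{\delta^2\ell}{14}\Big),$$

that is,

$$\ell\le\frac{4s}\delta\operatorname{diam}(\Phi)+\frac{14}{\delta^2}\,\ell_Q.\tag{13}$$

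Apply Proposition A.5 to each column of $\Phi$ and use the Cauchy–Schwarz inequality:

$$\ell_Q\le\sqrt{|Q|\cdot\frac{2(M+s)}\delta}\;\operatorname{Box}(\Phi)=O\big(\delta^{-11/2}N\sqrt{\log Y}\big)\operatorname{Box}(\Phi).$$

Since $s\le N$ and $\operatorname{diam}\le\operatorname{Box}$, inequality (13) gives (1). Using $\ell_Q\le|Q|\operatorname{diam}(\Phi)$ instead gives (2). ∎

## B Proof of Proposition 3.2

### B.1 An oscillating second eigenvector

We prescribe the eigenvector and then solve for the similarities between neighboring groups of items.

Let $K$ be a large integer, $b=25\Gamma K$ and $T=2Kb$. Divide $[1,T]$ into $2K$ blocks of length $b$, and let $\varepsilon_x$ equal $+1,-1,\dots,+1,-1$ on successive blocks. Define

$$f(1)=1,\qquad f(x+1)=f(x)+\varepsilon_x/b\quad(x<T).$$

Then $1\le f\le2$, and the variation of $f$ is at least $2K-1$.

The function $1+\varepsilon_x/(4K)$ has variation at most $1$. By separating its downward and upward jumps, write it as $r^-(x)+r^+(x)$. Here $r^-$ is positive and non-increasing, $r^+$ is non-negative and non-decreasing, and both are at most $2$.

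*The matrix.* Arrange the items in consecutive groups $G_0,\dots,G_{T+1}$. Their sizes are $n_x=8^x$ for $1\le x\le T$, and $n_0=n_{T+1}=B=64^T$. Between different groups, start from the similarities

$$A^0_{0,x}=\frac{r^-(x)}B,\qquad A^0_{x,T+1}=\frac{r^+(x)}B,\qquad A^0_{x,y}=\frac2B,\qquad A^0_{0,T+1}=0,$$

for distinct $x,y\in[1,T]$. Then add $c_x/(n_xn_{x+1})$ between $G_x$ and $G_{x+1}$ for $1\le x\le T$, with $c_x>0$ chosen below. Inside each group use a sufficiently large constant.

The result $A$ is a connected R-matrix. Its Laplacian preserves the vectors that are constant on groups, and its eigenvalues on their orthogonal complement exceed $\Gamma$.

*The eigenvector.* Define $f(0)$ by

$$\sum_{x=1}^T\frac{n_xr^-(x)}B\big(f(0)-f(x)\big)=f(0),$$

and $f(T+1)$ by $\sum_{x=0}^{T+1}n_xf(x)=0$. Both values are $O(8^{-T})$. For $1\le x\le T$,

$$\psi(x):=(L_{A^0}f-f)(x)=\frac{\varepsilon_xf(x)}{4K}+O(8^{-T}).$$

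So $1/(5K)\le\varepsilon_x\psi(x)\le3/(5K)$. The partial sums $S_x=\sum_{y=1}^xn_y\psi(y)$ then satisfy

$$\varepsilon_xS_x\ge\frac{8^x}{5K}\Big(1-\frac37\Big)\ge\frac{8^x}{9K}.$$

Put $c_x=S_x/(f(x+1)-f(x))$. For $x<T$ this gives $c_x\ge25\Gamma\,8^x/9$. For $x=T$, numerator and denominator are both negative, so $0<c_T=O(8^T)$.

The added similarities contribute $(S_{x-1}-S_x)/n_x=-\psi(x)$ to $L_Af(x)$, where $S_0=0$. Hence $L_Af=f$ on $G_1,\dots,G_T$. The equation holds on $G_0$ by the choice of $f(0)$. It holds on $G_{T+1}$ because both sides sum to zero over all items.

*The spectrum.* Let $u$ be constant on groups with $u(0)=u(T)=u(T+1)=0$. The triangle inequality, applied to the sequence $8^{x/2}u(x)$, gives

$$\sum_{x=1}^{T-1}8^x\big(u(x)-u(x+1)\big)^2\ge(1-8^{-1/2})^2\sum_{x=1}^{T-1}8^xu(x)^2.$$

Since $\frac{25}9(1-8^{-1/2})^2>1$, the min-max principle gives $\lambda_3>\Gamma$. The vector $\mathbf 1_{G_0}-\mathbf 1_{G_{T+1}}$ has Rayleigh quotient $O(8^{-T})$, so $\lambda_1<1$.

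Therefore $\lambda_2=1$ is simple, with eigenvector $f$. We have $\operatorname{osc}(f)\le3$, $\operatorname{TV}(f)\ge2K-1$ and $\log n=O(\Gamma K^2)$. This proves part 1.

For part 2, take the block-diagonal matrix formed by $q$ copies with $\Gamma=2$, and repeat $f$ in each block. Then $N=3q$, the variation is at least $q(2K-1)$, and $\log(2+n/N)=O(K^2)$. ∎

### B.2 The margin and the normalization

For part 3, take

$$A_{ij}=2+\cos\big(2\pi(i-j)/n\big)+\varepsilon(-1)^{i-j}.$$

For small $\varepsilon>0$ this is a circular R-matrix. Its Laplacian eigenvalues are $0$, then $3n/2$ twice, then $(2-\varepsilon)n$ with eigenvector $(-1)^i$, and then $2n$.

For part 4, take $A_{ij}=1+\cos(2\pi(i-j)/n)$ and add $n$ to the diagonal entries of even index. For each $k$ modulo $n/2$, consider the vectors $j\mapsto r_je^{2\pi\mathrm ikj/n}$, where $r_j$ depends only on the parity of $j$. The matrix $\operatorname{diag}(A\mathbf 1)^{-1}A$ acts on $(r_{\rm even},r_{\rm odd})$ by

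$$\begin{pmatrix}3/4&1/4\\1/2&1/2\end{pmatrix}\ (k=0),\qquad\begin{pmatrix}5/8&1/8\\1/4&1/4\end{pmatrix}\ (k=\pm1),\qquad\begin{pmatrix}1/2&0\\0&0\end{pmatrix}\ (\text{otherwise}).$$

Its eigenvalues are $1$, then $(7+\sqrt{17})/16>2/3$ twice, and then at most $1/2$. The double eigenvalue has $r_{\rm even}/r_{\rm odd}=(3+\sqrt{17})/4$. The embedding therefore alternates between two concentric circles with this ratio of radii, and its length is at least $cn\operatorname{Box}$. ∎

## C Perturbations and tours

**Proof of Proposition 3.3.** Let $\Pi=\Phi\Phi^T$ and $\Psi=\Pi\tilde\Phi$. The rows of $\Psi$ are the images of the rows of $\Phi$ under the contraction $\tilde\Phi^T\Phi$. Hence $\operatorname{Len}(\Psi)\le\operatorname{Len}(\Phi)$.

A column $\tilde f$ of $\tilde\Phi$ with eigenvalue $\theta\le\lambda/2$ satisfies

$$(L_A-\theta)(I-\Pi)\tilde f=(I-\Pi)(L_A-L_{\tilde A})\tilde f.$$

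On the range of $I-\Pi$, the eigenvalues of $L_A-\theta$ exceed $\lambda/2$. So $\|(I-\Pi)\tilde f\|_2\le2\varepsilon/\lambda$. Summing squares over the columns gives the claim. ∎

**Proof of Proposition 4.1.** Choose $k=\lceil d/2\rceil$ equally spaced points on a shortest tour. Every $y_i$ is within $\mathrm{TSP}/(2k)$ of their affine hull, which has dimension at most $k-1$.

Since $\sum_iy_i=0$ and $\sum_iy_iy_i^T=I_d$, the squared distances to this hull sum to at least $d-k+1\ge d/2$. Hence

$$\mathrm{TSP}\ge d\sqrt{d/(2n)}.$$

Also $\operatorname{Box}(\Phi)\le2\beta\sqrt{d/n}$, so $\operatorname{Box}(\Phi)\le3\beta\,\mathrm{TSP}/d$. The claim follows from (1). ∎
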